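# On the tangential cone condition for neural networks with hidden layers: Entire, meromorphic and rational activations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projective stochastic-gradient (pSGD) method of Rabelo, Saporito, Leitão and Madureira converges under the weak tangential cone condition (wTCC). Its authors verify this condition for a single neuron and observe that it fails for their network with a hidden layer. We ask whether a change of parameters can restore it. Any Hilbert space and any forward operators are allowed, provided that the constants do not depend on the training set.

The answer is decided by the complex singularities of the activation function. If wTCC is required on a ball, such parameters exist for every bound on the weights if and only if the activation is entire. If it is required on a convex set, they exist for one hidden layer if and only if the activation is meromorphic, and for two or more hidden layers if and only if it is entire or rational. For one hidden layer and an activation with poles, the best constant is exponential in the width once the weight bound is large.

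In particular, the activation designed to satisfy wTCC for one neuron admits no such parameters for two, whereas the tanh network used for MNIST does. In the new parameters, pSGD with a clipping step learns tanh networks with one hidden layer at the mean square rate $O(\delta^2+1/n)$, in every input dimension.

**Keywords.** Ill-posed problems; Tangential cone condition; SGD method; Neural networks; Meromorphic continuation.

**AMS Classification:** 65J20, 47J06, 68T07, 30D30.

## 1 Introduction

In this article we determine which neural networks can be brought within the scope of the tangential cone condition.

### Problems under consideration

Rabelo, Saporito, Leitão and Madureira [12] analyze the pSGD method for large systems $F_i(x)=y_i$, $i=0,\dots,N-1$. Their hypothesis on the nonlinearity is the wTCC of [4]: for some $\eta<1$,

$$\|F_i(\bar x)-F_i(x)-F_i'(x)(\bar x-x)\|\le\eta\,\|F_i(\bar x)-F_i(x)\|.\tag{1}$$

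Training a network is such a system, with $F_i(x)$ the output at the $i$-th input. Two networks appear in [12]. The first is a single neuron with the activation

$$\sigma_0(t)=\operatorname{sign}(t)\,\bigl(2\sqrt{1+|t|}-2\bigr),\tag{2}$$

selected because it satisfies (1) on an interval. The second has a tanh hidden layer, and the authors note that it violates (1).

Condition (1) depends on the parameters in which a model is written. The same functions might be produced by other operators on another, possibly infinite dimensional, space. We therefore ask: *is wTCC incompatible with hidden layers, or only with their usual weights?*

The closest earlier work falls into three groups.

- **Cone conditions.** Condition (1) underlies the analysis of Landweber, Kaczmarz and SGD type methods [4, 9, 6, 12]. The network for which [12] verifies it is a generalized linear model, as studied in [7].
- **Linear parametrizations.** Networks with suitable entire activations lie in a ball of a kernel space [18]. Sigmoidal networks are treated in the same way after polynomial approximation [14, 2].
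- **Limits of linear parametrizations.** Lower bounds for kernel and feature embeddings are given in [1, 10, 17]. That dimension-free Hilbert space representations force analyticity goes back to [13]; see also [5].

To our knowledge, the question above has not been considered before.

### The rationale behind our approach

At a parameter representing the zero function, (1) says that a linear model approximates every network with *relative* error $\eta$. Averaging over high dimensional inputs turns this linear model into a holomorphic function with the same real zeros as the network.

For one monotone neuron this is no restriction, since the zero set is a hyperplane. For two neurons the zero set traces the graph of the activation, which must then continue into the complex plane. Poles are permitted, because a quotient of two linear models satisfies (1) when its denominator is nearly constant.

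### The main results

For any fixed width $m\ge2$, the following table lists the activations for which wTCC can be achieved for every bound on the weights.

| Hidden layers | wTCC on a ball | wTCC on a convex set |
|---|---|---|
| one | entire | meromorphic in $\mathbb C$ |
| two or more | entire | entire or rational |

Thus erf and GELU work at every depth. The functions tanh, logistic and SiLU work for exactly one hidden layer, and only on convex sets. ReLU, softplus, arctan and $\sigma_0$ never work.

### Outline of the manuscript

Section 2 contains the definitions and the quotient construction. Section 3 proves the table (Theorem 3.4 and Corollary 3.7). It also determines the dependence on the width (Theorem 3.5) and the critical weight bound on balls (Theorem 3.6). Section 4 treats the two networks of [12] and the pSGD iteration. Section 5 concludes.

## 2 The parametrizations under investigation

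### 2.1 Main assumptions

Inputs lie in the closed unit ball $Z$ of $\ell^2$, which contains the unit ball of every $\mathbb R^d$. The activation $\sigma:\mathbb R\to\mathbb R$ is always locally Lipschitz and nonconstant. We call it entire, meromorphic or rational if it is the restriction of such a function on $\mathbb C$.

For $L\ge1$, $m\ge2$ and $R\ge1$, the class $\mathcal N_\sigma(L,m,R)$ consists of the functions $h=b+\sum_{j=1}^m a_ju^L_j$ on $Z$, where

$$u^1_j(z)=\sigma(\langle w_j,z\rangle+b^1_j),\qquad u^l_j=\sigma\Bigl(\sum_{i=1}^m w^l_{ji}u^{l-1}_i+b^l_j\Bigr),\quad 2\le l\le L.$$

Here $\|w_j\|\le R$, and all scalar weights and biases lie in $[-R,R]$.

A *parametrization* of a class $\mathcal H$ on a set $S\subset Z$ consists of a real Hilbert space $X$, a bounded open convex set $D\subset X$ and $C^1$ maps $F_z:D\to\mathbb R$, $z\in S$, with the following properties.

**(A1)** $\|F_z'(x)\|\le C$ for all $z\in S$ and $x\in D$.

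**(A2)** Every $F_z$ satisfies (1) on $D$, with the same $\eta\in[0,1)$.

**(A3)** For each $h\in\mathcal H$ there is $x_h\in D$ with $F_z(x_h)=h(z)$ for all $z\in S$.

Its *size* is $C\operatorname{diam}D$. It is *round* if, in addition,

**(A4)** $D=B_\rho(x_0)$, and all $x_h$ lie in $B_{\rho/2}(x_0)$.

A round parametrization provides precisely the hypotheses (A1)–(A3) of [12], for the labels generated by any $h\in\mathcal H$. No regularity of $h\mapsto x_h$ is required.

**Definition 2.1.** A class is *admissible* if there are $\Lambda<\infty$ and $\eta<1$ such that, on every finite $S\subset Z$, it has a parametrization with constant $\eta$ and size at most $\Lambda$. It is *round-admissible* if these parametrizations can be chosen round.

**Remark 2.2** (Uniform constants). On $N$ points, any bounded class has the trivial parametrization $X=\mathbb R^N$, $F_{z_i}(x)=x_i$, of size $O(\sqrt N)$. It only stores the labels. For $\theta_k\equiv1$, the estimates of [12, Section 3.1] bound the sum of the squared residuals along the iteration by $\Lambda^2/(1-\eta)^2$. Definition 2.1 asks that this bound be independent of $N$ and of the input dimension.

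In the usual weights, wTCC fails even locally. The reason is that (1) forces level sets to be flat [4, Proposition 2.1].

**Proposition 2.3.** *Let $\sigma\in C^1$, fix $z$, and regard $h(z)$ as a function of the weights. Suppose that (1) holds near some weight vector, with any finite $\eta$. Then $\sigma$ is constant near the argument of each neuron of the last hidden layer.*

*Proof.* Let $a\sigma(u)$ be the contribution of such a neuron. Increase $a$ by $\alpha$ and the bias of the neuron by $\beta$. Adjust the output bias so that $h(z)$ is unchanged. By (1), the derivative vanishes on this increment, that is,

$$\alpha\,[\sigma(u)-\sigma(u+\beta)]+a\,[\sigma(u)+\sigma'(u)\beta-\sigma(u+\beta)]=0$$

for all small $\alpha,\beta$. Hence the coefficient of $\alpha$ is zero. □

### 2.2 Introducing the quotient parametrization

We use the feature map of [14]. Fix $\nu>1$, with $\nu=2$ unless stated otherwise, and put

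$$\mathcal K=\bigoplus_{n\ge0}(\ell^2)^{\otimes n},\qquad \Phi(z)=(\nu^{-n}z^{\otimes n})_{n\ge0}.$$

For a function $g$ on $Z$, let $\|g\|_*$ be the infimum of $\sum_n\|p_n\|$ over all $p=(p_n)\in\mathcal K$ with $g=\langle\Phi(\cdot),p\rangle$. This norm dominates $\sup|g|$ and is countably subadditive. Taking tensor products shows that it is submultiplicative. Hence, if $\psi(b+u)=\sum\psi_nu^n$,

$$\|\psi(b+g)\|_*\le\sum_n|\psi_n|\,\|g\|_*^n,\qquad\text{and}\qquad \|\langle w,\cdot\rangle\|_*\le\nu\|w\|.\tag{3}$$

A class that is bounded in $\|\cdot\|_*$ has the linear, round parametrization $F_z(p)=\langle\Phi(z),p\rangle$ on $Z$.

We call $\mathcal H$ *fractional* if for each $\iota\in(0,1)$ there is $A<\infty$ such that every $h\in\mathcal H$ can be written as

$$h=P_h/Q_h,\qquad \|P_h\|_*,\ \|Q_h\|_*\le A,\qquad 1-\iota\le Q_h\le1\ \text{ on }Z.\tag{4}$$

For $x=(p,q)\in\mathcal K\times\mathcal K$ define

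$$P_z(x)=\langle\Phi(z),p\rangle,\qquad Q_z(x)=1+\langle\Phi(z),q\rangle,\qquad F_z=P_z/Q_z.\tag{5}$$

**Proposition 2.4.** *If (4) holds with $\iota<1/6$, then (5) is a parametrization of $\mathcal H$ on $Z$ with $\eta=4\iota/(1-2\iota)$ and size $O((1+A)^2)$.*

*Proof.* Let $D=\{x:\|x\|<2A+2,\ \sup_z|Q_z(x)-1|<2\iota\}$. This set is open and convex, and (A3) follows from (4). Differentiation gives

$$F_z'(x)(\bar x-x)=\frac{Q_z(\bar x)}{Q_z(x)}\bigl(F_z(\bar x)-F_z(x)\bigr),\qquad \|F_z'(x)\|^2=\|\Phi(z)\|^2\,\frac{1+F_z(x)^2}{Q_z(x)^2}.\tag{6}$$

The first identity yields (A2). The second yields (A1) with $C=O(1+A)$. □

The next lemma makes a denominator nearly constant. Clearing denominators is a familiar device in learning theory [8], and truncation by total degree is used in [15].

**Lemma 2.5.** *Suppose that $0<c\le Q_j\le1$ on $Z$ and $\|1-Q_j\|_*\le A$ for $j=1,\dots,m$, where $A\ge1$. Put $n=\lceil m/(c\iota)\rceil$. There is a function $\pi$ with*

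$$1-\iota\le\pi\,Q_1\cdots Q_m\le1\ \text{ on }Z,\qquad\|\pi\|_*\le2^{m+n}A^n.$$

*Proof.* Take $\pi=\sum\prod_j(1-Q_j)^{k_j}$, summed over the integers $k_j\ge0$ with $k_1+\dots+k_m\le n$. There are at most $2^{m+n}$ terms, which gives the norm bound.

At a fixed $z$, the number $\pi\prod_jQ_j$ is the probability that a sum of independent geometric variables, with means $(1-Q_j)/Q_j\le1/c$, is at most $n$. Markov's inequality finishes the proof. □

By the case $m=1$, a class is fractional as soon as its members are quotients $P/Q$ with uniformly bounded norms and with $Q$ uniformly bounded below by a positive constant.

## 3 Analysis of the admissible activations

### 3.1 The convex case

Let $\mathbb D$ be the open unit disc and $\Omega_d=\{\pm1\}^d\times\{\pm1\}^d$. For $v=(v',v'')$ and $\omega=(\omega',\omega'')$ in $\Omega_d$, put $s_{v\omega}=\langle v',\omega'\rangle/d$ and $t_{v\omega}=\langle v'',\omega''\rangle/d$. To a real matrix $k$ on $\Omega_d\times\Omega_d$ we associate the polynomial

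$$\tilde k(s,t)=16^{-d}\sum_{v,\omega}k(v,\omega)\prod_{i=1}^d(1+s\,v_i'\omega_i')(1+t\,v_i''\omega_i'').$$

The following facts are standard in Fourier analysis on the cube.

**Lemma 3.1.** *(a) If $k(v,\omega)=\langle a_\omega,x_v\rangle$ in a Hilbert space, then $|\tilde k|\le\max\|a_\omega\|\cdot\max\|x_v\|$ on $\mathbb D^2$.*

*(b) Let $E$ be continuous on $[-1,1]^2$, and let $k_d(v,\omega)\le E(s_{v\omega},t_{v\omega})$ for every $d$. Then $\limsup_d\tilde k_d\le E$ on $[-1,1]^2$.*

*Proof.* Expanding the product gives $\tilde k=\sum_{I,J}s^{|I|}t^{|J|}\langle\hat a_{IJ},\hat x_{IJ}\rangle$, where $I,J\subset\{1,\dots,d\}$ and hats denote Walsh–Fourier coefficients. Cauchy–Schwarz and Parseval give (a).

For $s,t\in[-1,1]$, the weights defining $\tilde k$ form a probability distribution. Under it the signs $v_i'\omega_i'$ and $v_i''\omega_i''$ are independent, with means $s$ and $t$. The law of large numbers gives (b). □

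Fix $\alpha\in(0,1)$; in this subsection $\alpha=1/2$. Consider the training set $S_d$ formed by the unit vectors

$$z_\omega=d^{-1/2}\bigl(\sqrt\alpha\,\omega',\ \sqrt{1-\alpha}\,\omega''\bigr),\qquad\omega\in\Omega_d.$$

A continuous function $H$ on $[-1,1]^2$ is a *profile* of $\mathcal H$ if, for every $d$ and $v\in\Omega_d$, some $h_v\in\mathcal H$ satisfies $h_v(z_\omega)=H(s_{v\omega},t_{v\omega})$ for all $\omega$.

The vector $w=d^{-1/2}(\xi v'/\sqrt\alpha,\ \zeta v''/\sqrt{1-\alpha})$ satisfies

$$\langle w,z_\omega\rangle=\xi s_{v\omega}+\zeta t_{v\omega},\qquad\|w\|^2=\xi^2/\alpha+\zeta^2/(1-\alpha).\tag{7}$$

So every network in the two variables $(s,t)$ is a profile of the network class of the same shape, with the weight bound dictated by (7).

**Proposition 3.2.** *Let $\mathcal H$ contain $0$ and be admissible with constants $\Lambda,\eta$. For each profile $H$ there is a holomorphic function $G$ on $\mathbb D^2$, real at real points, such that*

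$$|G|\le\Lambda\ \text{ on }\mathbb D^2,\qquad|G-H|\le\eta|H|\ \text{ on }(-1,1)^2.$$

*Proof.* Take a parametrization on $S_d$, and let $x^0$ and $x_v$ represent $0$ and $h_v$. Put $k_d(v,\omega)=F'_{z_\omega}(x^0)(x_v-x^0)$. By (A2), $|k_d(v,\omega)-h_v(z_\omega)|\le\eta|h_v(z_\omega)|$.

By Lemma 3.1(a) and Montel's theorem, a subsequence of $(\tilde k_d)$ converges to a holomorphic $G$ with $|G|\le\Lambda$. Apply Lemma 3.1(b) to $\pm k_d$ with $E=\pm H+\eta|H|$. □

We call $G$ an *$(A,\kappa)$-companion* of $H$ if it has the following two properties.

- $G$ is holomorphic on $\mathbb D^2$, real at real points, and bounded by $A$.
- On $(-1,1)^2$, $G$ has the same zeros as $H$ and $|G|\ge\kappa|H|$, where $\kappa>0$.

Proposition 3.2 provides $(\Lambda,1-\eta)$-companions. The next lemma, proved in Appendix A, converts companions into a meromorphic continuation.

**Lemma 3.3.** *Let $f,\gamma$ be continuous on $[-1,1]$, with $\gamma(t)=\gamma_1t+O(t^2)$ and $\gamma_1\ne0$. Suppose that $\gamma(t)-\varepsilon f(s)$ has an $(A,\kappa)$-companion for every $\varepsilon\in(0,1)$. Then $f$ extends meromorphically from $(-1/7,1/7)$ to the disc $|s|<1/7$, with at most $\log_2\bigl(2A/(\kappa|\gamma_1|)\bigr)$ poles.*

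**Theorem 3.4** (Convex domains). *Fix $L\ge1$ and $m\ge2$. The class $\mathcal N_\sigma(L,m,R)$ is admissible for every $R$ if and only if*

- *$\sigma$ is meromorphic, when $L=1$;*
- *$\sigma$ is entire or rational, when $L\ge2$.*

*In these cases the class is fractional. In particular it has a parametrization on all of $Z$ with arbitrarily small $\eta$.*

*Proof.* **Sufficiency.** If $\sigma$ is entire, (3) and induction on the layers show that the class is bounded in $\|\cdot\|_*$.

Let $\sigma$ be meromorphic and $L=1$. There are no real poles, since $\sigma$ is continuous on $\mathbb R$. Choose an entire $q_0$ whose zeros are the poles of $\sigma$, with multiplicity. Put $q(u)=q_0(u)\overline{q_0(\bar u)}$ and $p=\sigma q$. Both functions are entire and real on $\mathbb R$. After scaling, $0<c\le q\le1$ on $[-2R,2R]$.

With $u_j=\langle w_j,z\rangle+b_j^1$ and $Q_j=q(u_j)$, we have

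$$h\prod_jQ_j=b\prod_jQ_j+\sum_ja_j\,p(u_j)\prod_{i\ne j}Q_i.$$

Multiply by the function $\pi$ of Lemma 2.5. By (3) we obtain (4) with

$$A\le e^{Km},\qquad K=K(\sigma,R,\iota).\tag{8}$$

Finally let $\sigma=p/q$, with real polynomials of degree at most $n$ and $q>0$ on $\mathbb R$. Consider families of quotients $P/Q$ with bounded norms and with $Q$ bounded below by a positive constant. They are preserved by bounded linear combinations of a fixed number of terms. They are also preserved by $\sigma$, because $P/Q$ is uniformly bounded and

$$\sigma(P/Q)=\frac{Q^np(P/Q)}{Q^nq(P/Q)}.$$

Induction on the layers and the observation after Lemma 2.5 show that the class is fractional.

**Necessity.** Since $\sigma$ is locally Lipschitz and nonconstant, it has a nonzero derivative at some point $b_*$. Put $\gamma(t)=\sigma(b_*+t)-\sigma(b_*)$. We proceed in four steps.

*Step 1: For each $l\le L$ and each $R$, the profiles of $\mathcal N_\sigma(l,m,R)$ have companions with common constants.*

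For $l=L$ this is Proposition 3.2. Assume it for $l+1$. The profiles $H$ of $\mathcal N_\sigma(l,m,R)$ are uniformly bounded. So for a small $c>0$, the function $|\gamma(cH)|$ lies between two fixed positive multiples of $|H|$. Moreover, $\gamma(cH)$ is a profile of $\mathcal N_\sigma(l+1,m,R')$, with $R'$ independent of $H$. Its companion is therefore a companion of $H$.

*Step 2: $\gamma$ is analytic near $0$.*

Let $G$ be a companion of $\gamma(t)-\gamma(s)/2$. Then $G(0,0)=0$ and $|G(0,t)|\ge\kappa|\gamma(t)|$, so $\partial_tG(0,0)\ne0$. The implicit function theorem gives a holomorphic germ $\varphi$, real on $\mathbb R$, with $\varphi(0)=0$ and $G(s,\varphi(s))=0$. Thus

$$\gamma(\varphi(s))=\gamma(s)/2$$

for small real $s$, and $\varphi'(0)=1/2$.

By Koenigs' theorem [11, Theorem 8.2 and its proof], the rescaled iterates $2^n\varphi^{\circ n}$ converge near $0$ to a holomorphic function $\chi$. Hence $\gamma(s)=2^n\gamma(\varphi^{\circ n}(s))\to\gamma'(0)\chi(s)$, so $\gamma=\gamma'(0)\chi$ near $0$.

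*Step 3: $\sigma$ is meromorphic.*

Fix $T>0$. The functions $\gamma(t)-\varepsilon\sigma(Ts)$, $0<\varepsilon<1$, are profiles of a single class $\mathcal N_\sigma(1,m,R)$. By Steps 1 and 2 and Lemma 3.3, $\sigma$ extends meromorphically to $|u|<T/7$. Let $T\to\infty$.

*Step 4: If $L\ge2$ and $\sigma$ has a pole $u_0$, then $\sigma$ is rational.*

Repeat Step 3 with the profiles $\gamma(\gamma(t))-\varepsilon\sigma(\sigma(Ts))$, which have two hidden layers. It follows that $\sigma\circ\sigma$ extends from $\mathbb R$ to a meromorphic function on $\mathbb C$. By the identity theorem, the extension equals $\sigma(\sigma(u))$ away from the poles of $\sigma$.

So $\sigma(\sigma(u))$ has a limit in the Riemann sphere as $u\to u_0$. The image under $\sigma$ of each neighborhood of $u_0$ is a neighborhood of $\infty$. Therefore $\sigma$ has a limit at $\infty$, and is rational. □

For entire $\sigma$ and one hidden layer, (3) gives size $O(m)$. A single pole changes this to exponential growth.

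**Theorem 3.5** (Dependence on the width). *Let $\sigma$ be meromorphic with a pole. There is $R_0$ such that the following holds for $R\ge R_0$ and $0<\eta<1$. The infimum $\Lambda_m$ of the sizes for which $\mathcal N_\sigma(1,m,R)$ is admissible with constant $\eta$ satisfies*

$$c\,2^m\le\Lambda_m\le e^{Km},$$

*with $c,K>0$ independent of $m$.*

*Proof.* The upper bound follows from (8) and Proposition 2.4.

Let $u_0$ be a pole and $T=7(|u_0|+1)$. Choose distinct $b_1,\dots,b_{m-1}\in[0,\beta]$, where $\beta\in(0,1)$ is smaller than the distance from $u_0$ to any other pole. Then $f(s)=\sum_j\sigma(Ts+b_j)$ has a pole at each of the $m-1$ points $(u_0-b_j)/T$. All of them lie in $|s|<1/7$.

With $\gamma$ as above, $\gamma(t)-\varepsilon f(s)$ is a profile of $\mathcal N_\sigma(1,m,R)$ whenever $R\ge R_0:=\max\{\sqrt2\,T,|b_*|,|\sigma(b_*)|\}$. Proposition 3.2 and Lemma 3.3 give $2^{m-1}\le2\Lambda_m/((1-\eta)|\sigma'(b_*)|)$. □

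### 3.2 The round case

On a ball, nonlinearity does not even raise the critical weight bound. Let $\Sigma_R=\{u\in\mathbb C:\operatorname{dist}(u,[-R,R])<R\}$.

**Theorem 3.6** (Balls). *(a) If $\mathcal N_\sigma(1,m,R)$ is round-admissible, with any $\eta<1$, then $\sigma$ extends holomorphically to $\Sigma_R$.*

*(b) If $\sigma$ extends holomorphically to a neighborhood of $\overline{\Sigma}_R$, then this class has a linear round parametrization on $Z$.*

*Proof.* Part (b) follows from (3) and Cauchy's estimates, with $\nu$ close to $1$.

For (a), fix $b\in[-R,R]$ and $\alpha\in(0,1)$. By (7),

$$H(s,t)=\sigma\bigl(b+\alpha Rs+(1-\alpha)Rt\bigr)-\sigma(b+\alpha Rs)$$

is a profile of the class. Let $\Lambda,\eta$ be the admissibility constants, and put $K=3/(1-\eta)$.

*Step 1: Comparing two levels.* Take a round parametrization on $S_d$, with center $x_0=0$. Let $x^0$ and $x^y$ represent the constant functions $0$ and $y\in(0,1)$. For a fixed $z\in S_d$ put

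$$A_0(x)=F_z'(x^0)(x-x^0),\qquad A_y(x)=F_z'(x^y)(x-x^y).$$

By (A2), $A_0$ and $A_y$ equal $F_z$ and $F_z-y$ on $B_\rho(0)$, up to pointwise factors in $[1-\eta,1+\eta]$. Thus $A_0>0$ wherever $A_y\ge0$.

The affine function $A_y$ is negative at $x^0$ and vanishes at the interior point $x^y$, so it is positive somewhere in the ball. This is Slater's condition. The Lagrange multiplier theorem gives $\mu\ge0$ such that $\ell:=A_0-\mu A_y\ge0$ on the ball.

Since $\ell(x^y)=A_0(x^y)>0$, we may write

$$\ell(x)=\ell(0)\,(1+\langle g,x\rangle),\qquad \ell(0)>0,\quad\|g\|\le1/\rho.$$

On $B_{\rho/2}(0)$ we have $\ell\le\frac32\ell(0)$. Also $\ell(x^y)\ge(1-\eta)y$ and $\ell(x^0)\ge\mu(1-\eta)y$. Hence $\beta:=y/\ell(0)$ satisfies $\beta\le K/2$ and $\beta\mu\le K/2$. Finally,

$$\beta A_0(x)-y\,(1+\langle g,x\rangle)=\beta\mu A_y(x).\tag{9}$$

*Step 2: Averaging.* Apply Step 1 to each $z=z_\omega$. Let $x_v$ represent $h_v$, and form the matrices $k_1=\beta A_0(x_v)$ and $k_2=\langle g,x_v\rangle$. Lemma 3.1(a) gives $|\tilde k_1|\le K\Lambda$ and $|\tilde k_2|\le1/2$.

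Let $G_y$ and $Q_y$ be the limits of $\tilde k_1$ and $1+\tilde k_2$ along a subsequence $d\to\infty$. By (9) and Lemma 3.1(b),

$$|G_y|\le K|H|,\qquad|G_y-yQ_y|\le K|H-y|\qquad\text{on }(-1,1)^2.\tag{10}$$

In particular $G_y(s,0)=0$. By Montel's theorem there are $y_n\to0$ such that $G_{y_n}\to G$ and $Q_{y_n}\to Q$ locally uniformly on $\mathbb D^2$. We have $|Q|\ge1/2$.

*Step 3: Identifying $\sigma'$.* Take $s\in(-1,1)$ such that $\sigma$ is differentiable at $b+\alpha Rs$. Put $c=(1-\alpha)R\,\sigma'(b+\alpha Rs)$. We claim that

$$\partial_tG(s,0)=c\,Q(s,0).$$

If $c=0$, this follows from $|G(s,t)|\le K|H(s,t)|=o(t)$. Otherwise, the intermediate value theorem gives $t_n\to0$ with $H(s,t_n)=y_n$, and $y_n/t_n\to c$. By (10), $G_{y_n}(s,t_n)/t_n=(y_n/t_n)\,Q_{y_n}(s,t_n)$. Passing to the limit proves the claim.

Thus $s\mapsto\sigma'(b+\alpha Rs)$ agrees almost everywhere with a function holomorphic in $\mathbb D$. As $\sigma$ is locally Lipschitz, it extends holomorphically to $|u-b|<\alpha R$. Let $\alpha\to1$ and vary $b$. The extensions agree on overlaps, which are connected and meet the real axis. □

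For tanh the critical weight bound is therefore $R=\pi/2$, whatever the value of $\eta$.

**Corollary 3.7.** *Fix $L\ge1$ and $m\ge2$. The class $\mathcal N_\sigma(L,m,R)$ is round-admissible for every $R$ if and only if $\sigma$ is entire.*

*Proof.* Sufficiency follows from (3). For $L=1$, necessity follows from Theorem 3.6.

Let $L\ge2$ and suppose that $\sigma$ is not entire. By Theorem 3.4 it is rational, and it has a pair of distinct conjugate poles. Its $L$-fold iterate $f$ then takes the value $\infty$ at two or more points of the sphere, so $f$ has a finite pole. But $\mathcal N_f(1,2,R)\subset\mathcal N_\sigma(L,m,R)$, so $f$ is entire by Theorem 3.6. This is a contradiction. □

## 4 Applications

### 4.1 The activation of the gas sensor network

The single neurons $\sigma_0(\langle w,z\rangle+b)$ with $\|w\|,|b|\le1$ are round-admissible in their own weights. Indeed, on the ball of radius $3$, [12, Lemma 4.2] with $a=5/2$ gives $\eta=3/4$.

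For two neurons, uniform constants are impossible already in a fixed dimension. This includes the dimension $d=14$ of the experiment in [12].

**Proposition 4.1.** *Let $d\ge8$ and $\eta<1$. For all large $N$ there is a set of at most $N$ unit vectors in $\mathbb R^d$ on which every parametrization of $\mathcal N_{\sigma_0}(1,2,1)$ with constant $\eta$ has size at least $cN^{1/(2d-2)}$, where $c=c(d,\eta)>0$.*

*Proof.* Here $K$ denotes constants depending only on $d$. The class contains $h_w=\psi(\langle w,\cdot\rangle)$ for all unit vectors $w$, where

$$\psi(t)=\sigma_0(t/2)-\sigma_0(t)/2=t|t|/16+O(|t|^3).$$

Partition the unit sphere into at most $N$ Borel cells of diameter at most $\varepsilon=KN^{-1/(d-1)}$. Choose one training point in each cell, and write $\bar z$ for the point in the cell of $z$.

Given a parametrization of size $\Lambda$, let $x^0$ represent $0$ and put $k(z,w)=F'_{\bar z}(x^0)(x_{h_{\bar w}}-x^0)$. The average of $k(Uz,Uw)$ over orthogonal matrices $U$ has the form $g(\langle z,w\rangle)$. By (A2),

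$$|g-\psi|\le\eta|\psi|+K\varepsilon.\tag{11}$$

Expand the two Hilbert space factors of $k$ in spherical harmonics. The addition theorem, Cauchy–Schwarz and Parseval give $g=\sum c_nP_n$ almost everywhere, with $\sum|c_n|\le\Lambda$. Here $P_n$ is the Gegenbauer polynomial of the sphere, normalized by $P_n(1)=1$. We replace $g$ by this continuous series, for which (11) holds everywhere.

Jacobi polynomials with fixed parameters are $O(n^{-1/2})$ on $[-\frac12,\frac12]$ [16, Theorem 7.32.2]. With their differentiation formula, this gives $|P_n'''|\le Kn^{3-(d-2)/2}\le K$ on that interval. So $|g'''|\le K\Lambda$ there.

For $0<\tau\le1/2$, let $q$ be the quadratic Taylor polynomial at $0$ of $u\mapsto g(\tau u)/\tau^2$. Then (11) gives

$$\max_{|u|\le1}\Bigl(\bigl|q(u)-u|u|/16\bigr|-\eta u^2/16\Bigr)\le K(\Lambda\tau+\tau+\varepsilon/\tau^2).$$

The left side is positive for every $q$ of degree at most two. Otherwise $q=au^2$, and $a$ would have to be both positive and negative. The left side is also continuous and coercive in $q$, so it is at least some $c(\eta)>0$.

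Take $\tau$ to be a large fixed multiple of $\sqrt\varepsilon$. For large $N$ we obtain $\Lambda\ge c\,\varepsilon^{-1/2}$. □

### 4.2 The MNIST network

This network applies a second activation to its output. On convex domains that causes no difficulty.

**Proposition 4.2.** *Let $\mathcal H$ be fractional, and let $\phi\in C^2(\mathbb R)$ with $\phi'>0$. Then $\{\phi\circ h:h\in\mathcal H\}$ has a parametrization on $Z$ with arbitrarily small $\eta$.*

*Proof.* Let $M>0$ bound all $|h|$, put $J=\phi([-M,M])$, and fix $0<\iota<1/9$. On $[-M,M]\times J$ we can write $\phi(u)-y=(u-\phi^{-1}(y))\,k(u,y)$ with $k\in C^1$. Replacing $k$ by a $C^1$-close polynomial gives a function

$$\Pi(u,y)=\sum_{j=0}^n\pi_j(y)u^j,\qquad\Pi(u,\phi(u))=0,\qquad|\partial_y\Pi+1|\le\iota.$$

Extend each $\pi_j$ to a $C^1$ function that is affine on each side of $J$. The derivative bound then holds for all real $y$.

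Choose the representation (4) so that $1-\iota\le Q_h^n\le1$. For $x=(x^{(0)},\dots,x^{(n)})\in\mathcal K^{n+1}$ put

$$a_z(y,x)=\sum_j\pi_j(y)\langle\Phi(z),x^{(j)}\rangle.$$

Let $x_h^{(j)}$ represent $P_h^jQ_h^{n-j}$, with $\|x_h\|<\rho$ for a common $\rho$. Then $a_z(y,x_h)=Q_h(z)^n\,\Pi(h(z),y)$. So $x_h$ lies in the open convex set

$$D=\{x:\|x\|<\rho,\ \sup_{z,y}|\partial_ya_z(y,x)+1|<3\iota\}.$$

For $x\in D$, let $F_z(x)$ be the unique zero of $a_z(\cdot,x)$. Then $F_z(x_h)=\phi(h(z))$. The bound $|F_z(x)|\le|a_z(0,x)|/(1-3\iota)$ and the implicit function theorem give (A1).

By the mean value theorem, for some intermediate value $\xi$,

$$F_z'(x)(\bar x-x)=-\frac{a_z(F_z(x),\bar x)}{\partial_ya_z(F_z(x),x)}=\frac{\partial_ya_z(\xi,\bar x)}{\partial_ya_z(F_z(x),x)}\bigl(F_z(\bar x)-F_z(x)\bigr).$$

This gives (A2) with $\eta=6\iota/(1-3\iota)$. □

The hidden activation in [12, Section 4.2] is $\frac12\tanh(t/10)$, which is meromorphic. Scale the images into $Z$. Apply Theorem 3.4 and Proposition 4.2 to each of the ten outputs, and take the product of the parametrizations. Inequality (1) then holds in each component, hence in norm.

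Thus, *for every bound on its weights, the MNIST network has a parametrization satisfying wTCC on a convex set, with $\eta$ as small as desired.*

### 4.3 The pSGD iteration in the new parameters

The theory of [12] is stated on balls, so we add a clipping step. Let $\mathcal H$ be fractional, with $|h|\le M$ for all its members. Use (4) with $\iota=1/5$ and the operators (5), with $\nu=2$. Let $\Pi_z$ be the orthogonal projection onto

$$D_z=\{x:|P_z(x)|\le M,\ |Q_z(x)-1|\le1/5\}.$$

This projection clips two scalars by moving $p$ and $q$ along $\Phi(z)$.

Start from $x_0=0$. Given an input $z_k$ and a label $y_k^\delta$, put $\hat x_k=\Pi_{z_k}x_k$, $r_k=F_{z_k}(\hat x_k)-y_k^\delta$ and $g_k=\nabla F_{z_k}(\hat x_k)$. Then set

$$x_{k+1}=\hat x_k-\operatorname{sign}(r_k)\,\frac{(|r_k|-3\delta)_+}{2\|g_k\|^2}\,g_k.\tag{12}$$

This is the projective step of [12] with $\eta=1/2$ and $\theta_k=1$. It is taken whenever it is positive, as in [9]. The current predictor is $h_k(z)=F_z(\Pi_zx_k)$.

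All computations use only the kernel $\langle\Phi(z),\Phi(z')\rangle=(1-\langle z,z'\rangle/4)^{-1}$. The iteration needs $M$ and $\delta$, but no other knowledge of the network.

**Theorem 4.3** (Global convergence). *Let $h\in\mathcal H$ and $|y_k^\delta-h(z_k)|\le\delta$. For every sequence of inputs,*

$$\sum_{k\ge0}\bigl(|h_k(z_k)-h(z_k)|-4\delta\bigr)_+^2\le\Gamma:=16(1+M^2)\|x_h\|^2.\tag{13}$$

*If each $z_k$ has law $\mu$ and is independent of the earlier inputs and labels, then*

$$\mathbb E\,\Bigl\|\frac1n\sum_{k<n}h_k-h\Bigr\|_{L^2(\mu)}^2\le32\,\delta^2+\frac{2\Gamma}{n}.$$

*If in addition $\delta=0$, then $h_k\to h$ in $L^2(\mu)$ almost surely.*

*Proof.* Since $x_h\in D_z$ for every $z$, we have $\|\hat x_k-x_h\|\le\|x_k-x_h\|$. As $1\le\|\Phi\|^2\le4/3$, (6) gives $0<\|g_k\|^2\le4(1+M^2)$.

Put $e_k=(|r_k|-3\delta)_+/2$. If $e_k>0$, the first identity in (6) yields

$$\operatorname{sign}(r_k)\langle g_k,\hat x_k-x_h\rangle\ge\tfrac23(|r_k|-\delta)\ge e_k.$$

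Expanding the square in (12), we obtain in all cases

$$\|x_{k+1}-x_h\|^2\le\|x_k-x_h\|^2-e_k^2/\|g_k\|^2.$$

Summing, and using $|h_k(z_k)-h(z_k)|\le|r_k|+\delta$, gives (13).

Under the independence assumption, $\mathbb E|h_k(z_k)-h(z_k)|^2=\mathbb E\|h_k-h\|_{L^2(\mu)}^2$. The second claim follows from convexity and from $a^2\le32\delta^2+2(a-4\delta)_+^2$ for $a\ge0$. For $\delta=0$, the series $\sum_k\|h_k-h\|^2_{L^2(\mu)}$ has finite expectation, which proves the last claim. □

**Remark 4.4** (Comparison with kernel methods). For tanh networks with one hidden layer, $\Gamma\le e^{Km}$ with $K=K(R)$, independently of $d$ and $\mu$. Polynomial approximation [14] gives sample bounds that are powers of the inverse accuracy, with an exponent growing with $R$; it also covers more general noise. In Theorem 4.3 the exponent does not depend on $R$. By Theorem 3.6, no exact linear parametrization with uniform constants exists for $R>\pi/2$.

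## 5 Conclusions

We have characterized the activations for which hidden layers are compatible with wTCC, uniformly in the training set.

On balls, the condition admits non-analytic activations for a single neuron. From two neurons on, it admits for all weight bounds only the entire activations, which linear models already cover.

On convex sets it admits strictly more: one meromorphic hidden layer, or any number of rational ones. For these networks, pSGD with clipping converges from the zero initial guess.

The positive results are structural, and we report no numerical experiments. The learned predictor is a clipped quotient of kernel expansions rather than a network of the original shape. The constants are very large for wide tanh networks, and Theorem 3.5 shows that no other parametrization avoids their exponential growth.

## A Appendix: Proof of Lemma 3.3

Constants $K$ and $O(\cdot)$ may depend on $f,\gamma,A,\kappa$, but not on $\varepsilon$ or $s$. The last part of the argument follows Gonchar's approach to meromorphic continuation [3].

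*(i) Meromorphic approximants.* Let $G_\varepsilon$ be the companion. Put $c_0(s)=G_\varepsilon(s,0)$ and $c_1(s)=\partial_tG_\varepsilon(s,0)$. Cauchy's estimates give $|c_0|,|c_1|\le A$ on $\mathbb D$, and

$$|G_\varepsilon(s,t)-c_0(s)-c_1(s)t|\le2A|t|^2,\qquad|t|\le1/2.$$

Let $s\in(-1,1)$ and let $\varepsilon$ be small. By the intermediate value theorem, the equation $\gamma(t)=\varepsilon f(s)$ has a root $t=\varepsilon f(s)/\gamma_1+O(\varepsilon^2)$. The companion vanishes there, so

$$c_0(s)+\varepsilon\,c_1(s)f(s)/\gamma_1=O(\varepsilon^2).\tag{14}$$

In particular $c_0(s)=O(\varepsilon)$. At $t=\sqrt\varepsilon$, the lower bound on $|G_\varepsilon|$ gives $|c_1(s)|\sqrt\varepsilon\ge\kappa|\gamma_1|\sqrt\varepsilon-O(\varepsilon)$. Hence $|c_1|\ge\kappa|\gamma_1|/2$ on $(-1,1)$.

For $\varepsilon=2^{-k}$ with $k$ large, put $u_k=-\gamma_1c_0/\varepsilon$, $v_k=c_1$ and $f_k=u_k/v_k$. By (14), $|f_k-f|\le K2^{-k}$ on $(-1,1)$.

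*(ii) Consecutive approximants.* The function $W_k=u_{k+1}v_k-u_kv_{k+1}$ is holomorphic. It satisfies $|W_k|\le K2^k$ on $\mathbb D$ and $|W_k|\le K2^{-k}$ on $(-1,1)$.

In either half-disc, the harmonic measure of the semicircle at the point $s$ is

$$\frac2\pi\Bigl|\arg\frac{1+s}{1-s}\Bigr|\le\frac4\pi\arctan|s|.$$

This is less than $1/4$ when $|s|\le1/6$. The two-constants theorem gives

$$|W_k(s)|\le K2^{-k/2},\qquad|s|\le1/6.\tag{15}$$

*(iii) The denominators.* Write $v_k=\beta_k\tilde v_k$, where $\beta_k$ is the finite Blaschke product formed with the zeros of $v_k$ in $|s|\le1/2$. By the maximum principle, $|\tilde v_k|\le A$. Therefore $\kappa|\gamma_1|/2\le|v_k(0)|\le A\,2^{-\deg\beta_k}$, which means

$$\deg\beta_k\le n:=\log_2\bigl(2A/(\kappa|\gamma_1|)\bigr).$$

The function $\log(A/|\tilde v_k|)$ is harmonic and nonnegative in $|s|<1/2$. Its value at $0$ is bounded independently of $k$. Harnack's inequality gives $|\tilde v_k|\ge1/K$ on $|s|\le1/6$.

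*(iv) Passing to the limit.* Consider the radii $r$ for which the circle $|s|=r$ passes within $k^{-2}$ of a zero of $\beta_k$. They form a set of measure at most $2nk^{-2}$. By the Borel–Cantelli lemma, some $r\in(1/7,1/6)$ avoids these sets for all large $k$.

On that circle $|v_k|\ge k^{-2n}/K$, so (15) yields

$$|f_{k+1}-f_k|=\frac{|W_k|}{|v_kv_{k+1}|}\le Kk^{4n}2^{-k/2}.$$

The right side is summable. Hence the $f_k$ with large $k$ are uniformly bounded on the circle.

The functions $\beta_kf_k=u_k/\tilde v_k$ are holomorphic in $|s|<1/2$. By the maximum principle they are uniformly bounded in $|s|\le r$. Along a subsequence they converge in $|s|<r$ to a holomorphic function $P$, and $\beta_k$ converges to a Blaschke product $\beta$ of degree at most $n$.

On $(-r,r)$ we have $P=\beta f$. Thus $P/\beta$ is the required extension. □
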